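# Exact rates of regularized minimax state estimation for linear differential-algebraic equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax state estimate for a linear time-varying differential-algebraic equation (DAE) solves an ill-posed dual control problem. Zhuk's filter approximates it by Tikhonov regularization with a parameter $\varepsilon$. This paper determines the behaviour of that filter as $\varepsilon\to0$ for every DAE with piecewise analytic coefficients and a constant leading matrix, without regularity, index or constant-rank conditions. The regularization error in an observable direction, and the regularized worst-case error in an unobservable one, are asymptotic to $\varepsilon^\alpha|\log\varepsilon|^\beta\,\Theta(|\log\varepsilon|)$. Here $\alpha$ is real, $\beta$ is an integer, and $\Theta$ is a quotient of trigonometric polynomials lying between positive constants. Consequently one universal threshold recovers the minimax observable subspace from the regularized error matrix. The rates are polynomial unless an explicit scalar differential equation has a local exponent with real part $-1/2$. The same law holds for the Kalman–Bucy filter with vanishing observation noise. Irrational exponents, logarithms and oscillation all occur, and the law fails for $C^\infty$ coefficients.

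## 1 Introduction

This paper is concerned with the accuracy of minimax state estimation for the linear DAE
$$
\frac{d(Fx)}{dt}=C(t)x(t)+f(t),\qquad Fx(t_0)=x_0, \tag{1}
$$
where $F\in\mathbb R^{m\times n}$, the data $x_0,f$ are uncertain but bounded, and the observations are noisy. Zhuk (2010) showed that the best linear estimate of $\langle\ell,Fx(T)\rangle$ solves a dual control problem with a DAE constraint. Its worst-case error is finite exactly when $\ell$ lies in the minimax observable subspace $\mathcal L(T)$. The dual problem is ill-posed, and Zhuk's filter is obtained from it by Tikhonov regularization. The filter needs no canonical form, and for $\ell\in\mathcal L(T)$ it converges as the parameter $\varepsilon$ tends to zero.

Two questions remain. How fast does the filter converge? And how can slow convergence be told from slow divergence, so that $\mathcal L(T)$ can be found? General regularization theory derives rates from source conditions on the unknown solution, and without them convergence can be arbitrarily slow (Engl et al., 1996). Here the basic source condition is solvability of the Euler–Lagrange system, which already fails in Zhuk's example with constant coefficients.

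For constant coefficients the exact estimate is available through geometric control theory (Petreczky and Zhuk, 2017; Zhuk and Petreczky, 2017). The closest results on rates concern cheap control. Jameson and O'Malley (1975) and O'Malley and Jameson (1975) obtain boundary-layer expansions in rational powers of the control weight when the order of the singular arc is fixed. Guerra and Sarychev (2008) compute the growth exponent of nearly optimal controls for time-invariant singular problems, and find a half-integer for generic boundary data. For time-varying DAEs, the operator theory of Hanke and März (2019) rests on regularity, which is a set of constant-rank conditions. None of these results allows points where the structure of the equation changes. At such points the regularized Euler–Lagrange system can have turning points of any order.

We treat all DAEs (1) with piecewise analytic coefficients. The main result, Theorem 2, is an exact power-logarithmic law for convergence and for divergence. It implies a gap: observable directions converge at least like $1/|\log\varepsilon|$, and all others diverge at least like $|\log\varepsilon|$. The gap gives a universal procedure for finding $\mathcal L(T)$ (Corollary 5). The law also describes the small-noise limit of the Kalman–Bucy filter (Corollary 6). The second result, Theorem 7, places the exact estimate in an explicit finite-dimensional space and gives a local algebraic condition for polynomial rates. To our knowledge, these are the first rate results for this problem that allow arbitrary singular points.

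The proof of Theorem 2 combines a Tauberian argument with an approximation lemma for singularly perturbed systems. The lemma uses the classical shearing and splitting transformations of Hukuhara and Turrittin (Wasow, 1965). Subdividing an interval into zones of different scales goes back to Iwano and Sibuya (1963). For related turning-point theory see Wasow (1985), Fruchard and Schäfke (2010), Barkatou and Maddah (2015) and Sussman (2023). Our subdivision adapts the classification of points of the non-Archimedean line (Berkovich, 1990), which Kedlaya (2015), among others, uses for differential equations.

Section 2 begins with the problem statement. Subsection 2.1 proves the law and its corollaries. Subsection 2.2 treats polynomial rates and ends with an example. Section 3 concludes, and the Appendix proves two technical statements.

*Notation.* A prime denotes a transpose or a formal adjoint, and $F^+$ is the pseudoinverse. We write $|\cdot|$ for finite-dimensional norms and $\|\cdot\|$ for Hilbert space norms. $\mathbb H_1$ consists of the absolutely continuous functions with derivative in $\mathbb L_2$. Inequalities involving $\varepsilon$ are asserted for all sufficiently small $\varepsilon>0$, and $\lesssim,\asymp$ hide positive constants independent of $\varepsilon$. The letter $K$ denotes a large exponent that may change from line to line. A trigonometric polynomial is a finite sum $\sum c_je^{i\omega_js}$ with arbitrary real $\omega_j$.

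## 2 Regularized minimax estimation for DAE

Let $x$ solve (1) on $[t_0,T]$ and let $y=H(t)x+\eta$ be observed. The data $x_0,f$ and the zero-mean random noise $\eta$ satisfy
$$
\langle Q_0x_0,x_0\rangle+\int_{t_0}^T\langle Qf,f\rangle dt\le1,\qquad E\int_{t_0}^T\langle R\eta,\eta\rangle dt\le1. \tag{2}
$$
We assume that $C,H,Q,R$ are *piecewise analytic*. That is, $[t_0,T]$ splits into finitely many closed *pieces*, on each of which they are restrictions of real analytic functions defined on a larger open interval. The weights $Q_0,Q,R$ are symmetric and positive definite on the closed pieces.

Put $\ell(x)=\langle\ell,Fx(T)\rangle$. The $\ell$-error $\hat\sigma=\hat\sigma(\ell)$ is the least worst-case mean squared error of an estimate $\int\langle u,y\rangle dt$ of $\ell(x)$, with $u\in\mathbb L_2$. The minimizer $\hat u$ is the $\ell$-estimate, and $\mathcal L(T)=\{\ell:\hat\sigma(\ell)<\infty\}$.

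On $X=\{x\in\mathbb L_2:Fx\in\mathbb H_1\}$ define
$$
\begin{gathered}
Dx=\Big(Q^{1/2}\big(\tfrac{d(Fx)}{dt}-Cx\big),\ R^{1/2}Hx\Big),\qquad Gx=\big(Q_0^{1/2}Fx(t_0),\ Dx\big),\\
b(x)=\|x\|^2+|F^+Fx(T)|^2 .
\end{gathered} \tag{3}
$$
The weak form of the dual DAE, for $w\in\mathbb R^m\times\mathbb L_2$, is
$$
\langle w,Gx\rangle=\ell(x)\qquad\text{for all }x\in X. \tag{4}
$$
In this notation, the generalized Kalman duality of Zhuk (2010) says that $\ell\in\mathcal L(T)$ if and only if (4) is solvable. If $\hat w$ is the solution of least norm, then $\hat\sigma=\|\hat w\|^2$ and the last block of $\hat w$ is $R^{-1/2}\hat u$.

**Definition 1.** For $\varepsilon>0$ let $p_\varepsilon\in X$ be the unique solution of
$$
\langle Gp_\varepsilon,Gx\rangle+\varepsilon b(p_\varepsilon,x)=\ell(x)\qquad\text{for all }x\in X, \tag{5}
$$
where $b(\cdot,\cdot)$ is the bilinear form of $b$. Put $w_\varepsilon=Gp_\varepsilon$. We call $\hat u_\varepsilon=RHp_\varepsilon$ the *regularized estimate* and $\sigma_\varepsilon=\ell(p_\varepsilon)$ the *regularized error*.

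Equation (5) is the weak form of Zhuk's regularized boundary-value problem, with $\varepsilon p_\varepsilon$ in the role of his $\hat p_\varepsilon$. Thus $\hat u_\varepsilon$ is his sub-optimal estimate and $\|w_\varepsilon\|^2$ is his sub-optimal error. Moreover,
$$
\sigma_\varepsilon=\sup_{x\ne0}\frac{\ell(x)^2}{\|Gx\|^2+\varepsilon b(x)}=\sup_x\big[2\ell(x)-\|Gx\|^2-\varepsilon b(x)\big]. \tag{6}
$$
Hence $\sigma_\varepsilon\uparrow\hat\sigma$ as $\varepsilon\downarrow0$, and $\sigma_\varepsilon(\ell)=\langle P_\varepsilon\ell,\ell\rangle$ for a symmetric matrix $P_\varepsilon\ge0$. By the same duality, $\sigma_\varepsilon$ is the exact $\ell$-error when $\varepsilon b(x)$ is added to the first bound in (2). So it also measures what an a priori bound on the state is worth to any linear estimate.

### 2.1 The power-logarithmic law

**Theorem 2 (power-logarithmic law).** *Let $V(\varepsilon)$ be $\sigma_\varepsilon$ or $\|w_\varepsilon\|^2$, or, if $\ell\in\mathcal L(T)$, one of $\hat\sigma-\sigma_\varepsilon$ and $\|w_\varepsilon-\hat w\|^2$. Unless $V\equiv0$, there are $\alpha\in\mathbb R$ and $\beta\in\mathbb Z$ such that*
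$$
V(\varepsilon)=\varepsilon^\alpha\,|\log\varepsilon|^\beta\,\big(\Theta(|\log\varepsilon|)+o(1)\big),\qquad\varepsilon\to0. \tag{7}
$$
*The function $\Theta$ is a quotient of two trigonometric polynomials, is Lipschitz, and lies between two positive constants.*

We need some terminology.

- A *power-log sum* is a finite sum of terms $c\,\varepsilon^\lambda\log^k\varepsilon$ with $c,\lambda\in\mathbb C$ and integers $k\ge0$.
- A *phase* is a power-log sum in which every $\lambda$ is real and negative.
- $\mathcal E$ is the ring of finite sums $\sum e^{\varphi_j}a_j$, where the $\varphi_j$ are phases and the $a_j$ are power-log sums.
- A function $V=O(\varepsilon^{-K})$ is *tame* if, for every $N$, we have $V=U_1/U_2+O(\varepsilon^N)$ for some $U_1,U_2\in\mathcal E$ with $U_2$ nowhere zero near $\varepsilon=0$.

Tame functions are closed under sums, products, and division by tame functions of modulus at least $\varepsilon^K$. A function that is within $O(\varepsilon^N)$ of a tame function for every $N$ is itself tame. The following statement is proved in the Appendix.

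**Proposition 3.** *Let $A=A_*/\Delta$, where the square matrix $A_*(t,\varepsilon)$ and the scalar $\Delta(t,\varepsilon)$ are analytic near $[t_1,t_2]\times\{0\}$. Assume $|\Delta|\ge\varepsilon^K$ for $t$ in a neighbourhood of $[t_1,t_2]$. Then for every $N$ there is a complex matrix $\tilde A(t,\varepsilon)$, piecewise continuous in $t$, such that $|\tilde A-A|\le\varepsilon^N$ and the transition matrix of $\dot v=\tilde Av$ from $t_1$ to $t_2$ has entries in $\mathcal E$.*

A tame function may oscillate rapidly and have small denominators. The next lemma shows that a Lipschitz condition removes both effects.

**Lemma 4.** *If $V>0$ is tame and $\log V$ is a Lipschitz function of $\log\varepsilon$, then $V$ satisfies (7), with $\Theta$ as in Theorem 2.*

**Proof.** Use $s=|\log\varepsilon|$ as the variable, and let $\|\cdot\|_s$ be the $\mathbb L_2$ norm on $[s,s+1]$. We use two facts.

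(a) Let $\psi_j$ be finitely many distinct real phases. As $s\to\infty$,
$$\Big\|\sum e^{i\psi_j}g_j\Big\|_s^2=\sum\|g_j\|_s^2+o(1),$$
uniformly over functions $g_j$ with bounded supremum and Lipschitz norms. Indeed, a nonzero real phase satisfies $|\dot\psi|\to\infty$ and $\ddot\psi/\dot\psi^2\to0$, so one integration by parts disposes of the cross terms.

(b) The $\mathbb L_2$ norms of a nonzero trigonometric polynomial on intervals of a fixed length are bounded below. Indeed, its translates lie in a compact subset of a finite-dimensional space, and this subset avoids $0$.

Every nonzero $U\in\mathcal E$ is a linear combination of distinct monomials $e^{\varphi-\lambda s}s^k$. The moduli of two such monomials either coincide or have a ratio tending to $0$ or $\infty$. Collecting the monomials of largest modulus gives
$$
U=e^{\chi-\alpha s}s^\beta\big(\Sigma+o(1)\big),\qquad\Sigma=\sum_je^{i\psi_j}B_j. \tag{8}
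$$
Here $\chi$ is a real phase, the $\psi_j$ are distinct real phases, and the $B_j$ are trigonometric polynomials, not all zero. By (a) and (b), $\|\Sigma\|_s\asymp1$.

The Lipschitz condition gives $V\ge\varepsilon^K$. Hence $U_1=VU_2(1+o(1))$ for some nonzero $U_1,U_2\in\mathcal E$. Write both in the form (8), with subscripts $1,2$ and a common list $\psi_j$. Put $\alpha=\alpha_1-\alpha_2$, $\beta=\beta_1-\beta_2$ and $W=Ve^{\chi_2-\chi_1+\alpha s}s^{-\beta}$. Then
$$\Sigma_1+o(1)=W\big(\Sigma_2+o(1)\big).$$
If $\chi_1\ne\chi_2$, then $W$ tends to $0$ or $\infty$, because $\log V=O(s)$. This forces $\Sigma_1\to0$ or $\Sigma_2\to0$, which is impossible. So $\chi_1=\chi_2$, and $\log W$ is Lipschitz. Taking the norm $\|\cdot\|_s$ now gives $W\asymp1$. Therefore $W$ is Lipschitz and $W\Sigma_2-\Sigma_1\to0$. By (a),
$$\|WB_{2j}-B_{1j}\|_s\to0\quad\text{for every }j.$$

Fix $j$ with $B_{2j}\ne0$. By Dirichlet's approximation theorem there are $s_k\to\infty$ with $e^{i\omega s_k}\to1$ for all frequencies $\omega$ of $B_{1j}$ and $B_{2j}$. A subsequence of $W(\cdot+s_k)$ converges locally uniformly on $\mathbb R$ to a Lipschitz function $\Theta$ lying between positive constants. It satisfies $\Theta B_{2j}=B_{1j}$, so $\|(W-\Theta)B_{2j}\|_s\to0$. If $W-\Theta$ did not tend to $0$, it would stay away from $0$ on arbitrarily distant intervals of a fixed length, contradicting (b). ∎

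**Proof of Theorem 2.** *Step 1: the Lipschitz condition.* The space $X$ is a Hilbert space with squared norm $\|Gx\|^2+b(x)$. Apply the spectral theorem to the operator representing the form $\|Gx\|^2$. Its spectral variable $\vartheta$ lies in $[0,1]$, and $1$ is not an eigenvalue. The substitution $\lambda=\vartheta/(1-\vartheta)$ gives a positive measure $\mu$ on $[0,\infty)$ with
$$
\sigma_\varepsilon=\int\frac{d\mu}{\lambda+\varepsilon},\qquad\|w_\varepsilon\|^2=\int\frac{\lambda\,d\mu}{(\lambda+\varepsilon)^2}=\sigma_\varepsilon+\varepsilon\frac{d\sigma_\varepsilon}{d\varepsilon},\qquad\hat\sigma=\int\frac{d\mu}\lambda. \tag{9}
$$
If $\ell\in\mathcal L(T)$, then $\langle\hat w,w_\varepsilon\rangle=\sigma_\varepsilon$ by (4), and so
$$
\hat\sigma-\sigma_\varepsilon=\int\frac{\varepsilon\,d\mu}{\lambda(\lambda+\varepsilon)},\qquad\|w_\varepsilon-\hat w\|^2=\|w_\varepsilon\|^2-2\sigma_\varepsilon+\hat\sigma=\int\frac{\varepsilon^2d\mu}{\lambda(\lambda+\varepsilon)^2}. \tag{10}
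$$
Thus each $V$ either vanishes identically, or is positive with $|d\log V/d\log\varepsilon|\le2$. It remains to prove that $V$ is tame.

*Step 2: a boundary-value problem.* Consider (5) with parameter $e$, where $e=\varepsilon$ or $e=\varepsilon+\varepsilon^k$ for an integer $k\ge2$. Write $x=(x_1,x_2)$ in orthonormal coordinates with $x_2\in\ker F$, so that $Fx=F_1x_1$ with $F_1$ injective.

On a neighbourhood of each piece, $|Dx|^2+e|x|^2$ is a quadratic form in $(\dot x_1,x_1,x_2)$. Its coefficients are analytic, and its eigenvalues are $\gtrsim\varepsilon$ and $\lesssim1$. Minimizing over $x_2$ leaves a form in $(\dot x_1,x_1)$ with the same eigenvalue bounds. Let its matrix be $\left(\begin{smallmatrix}M_1&M_2\\M_2'&M_3\end{smallmatrix}\right)$, and put $\xi=M_1\dot x_1+M_2x_1$ and $v=(x_1,\xi)$. Then (5) becomes
$$
\begin{gathered}
\dot v=Av,\qquad A=\begin{pmatrix}-M_1^{-1}M_2&M_1^{-1}\\M_3-M_2'M_1^{-1}M_2&M_2'M_1^{-1}\end{pmatrix},\\
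\xi(t_0)=F_1'Q_0F_1x_1(t_0),\qquad\xi(T)+e\,x_1(T)=a,
\end{gathered} \tag{11}
$$
with $a=F_1'\ell$, and $\sigma_e=\langle a,x_1(T)\rangle$. By Cramer's rule, $A$ satisfies the hypothesis of Proposition 3 on each piece.

Both off-diagonal blocks of $A$ are symmetric with eigenvalues $\gtrsim\varepsilon$. Let a complex function $v$ solve $\dot v=Av+g$ with the boundary conditions of (11), for any $a$. Integrating $\frac d{dt}\operatorname{Re}\langle x_1,\xi\rangle$ gives
$$\varepsilon\big(\|v\|^2+|x_1(T)|^2\big)\lesssim|a|\,|x_1(T)|+\|g\|\,\|v\|,$$
and therefore
$$
\|v\|+|x_1(T)|\lesssim\varepsilon^{-1}\big(|a|+\|g\|\big). \tag{12}
$$

*Step 3: tameness.* Take $\tilde A$ from Proposition 3 on each piece, with $N\ge2$. Applying (12) with $g=(\tilde A-A)\tilde v$ shows that problem (11) for $\tilde A$ has trivial kernel. It therefore has a unique solution $\tilde v$, and $\|\tilde v\|\lesssim\varepsilon^{-1}$. Applying (12) to $\tilde v-v$ gives
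$$\sigma_e=\langle a,\tilde x_1(T)\rangle+O(\varepsilon^{N-2}).$$
By Cramer's rule, the entries of $\tilde x_1(T)$ are quotients of polynomials in $e$ and the entries of the transition matrix of $\tilde A$, with a nonvanishing denominator. Hence $\sigma_e$ is a tame function of $\varepsilon$.

By (9), $d^2\sigma_\varepsilon/d\varepsilon^2=O(\varepsilon^{-3})$, so
$$d\sigma_\varepsilon/d\varepsilon=\varepsilon^{-k}(\sigma_{\varepsilon+\varepsilon^k}-\sigma_\varepsilon)+O(\varepsilon^{k-3})$$
for every $k$. The derivative is therefore tame too. By (9) and (10), so is each $V$, and Lemma 4 applies. ∎

**Corollary 5.**

1. *If $\ell\in\mathcal L(T)$, then $\|w_\varepsilon-\hat w\|^2\le\hat\sigma-\sigma_\varepsilon\lesssim1/|\log\varepsilon|$.*
2. *Uniformly in $\ell$, we have $|\ell|^2+\sigma_\varepsilon(\ell)\gtrsim|\log\varepsilon|\operatorname{dist}(\ell,\mathcal L(T))^2$. The span of the eigenvectors of $P_\varepsilon$ with eigenvalues at most $|\log\varepsilon|^{1/2}$ has the dimension of $\mathcal L(T)$ for small $\varepsilon$, and converges to $\mathcal L(T)$.*
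3. *Let $\tilde w_\varepsilon$ be computed from coefficients uniformly within $O(h)$ of $C,H$. If $\ell\in\mathcal L(T)$, the choice $\varepsilon=h$ gives $\|\tilde w_h-\hat w\|^2\lesssim h+\|w_h-\hat w\|^2\lesssim1/|\log h|$.*

Part 3 covers coefficients frozen on a grid of step $h$ that contains the ends of the pieces.

**Proof.** Since $\beta$ is an integer, a function that satisfies (7) and tends to $0$ is $O(1/|\log\varepsilon|)$. Together with (10), this proves 1.

For 2, the matrix $S_\varepsilon=(I+P_\varepsilon)^{-1}$ has tame entries, by polarization and Cramer's rule. The Legendre transform of (6) gives
$$\langle S_\varepsilon\xi,\xi\rangle=\min_x\big[|\xi-Fx(T)|^2+\|Gx\|^2+\varepsilon b(x)\big].$$
So $S_\varepsilon$ is nondecreasing and concave in $\varepsilon$. Its limit $S_0$ has range $\mathcal L(T)$, because $|\ell|^2+\hat\sigma(\ell)=\sup_\xi[2\langle\ell,\xi\rangle-\langle S_0\xi,\xi\rangle]$.

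A positive nondecreasing concave function of $\varepsilon$ satisfies the Lipschitz condition of Lemma 4. Hence $\operatorname{tr}(S_\varepsilon-S_0)\lesssim1/|\log\varepsilon|$. For a unit vector $\xi\perp\mathcal L(T)$ we get
$$\langle\xi,\ell\rangle^2\le\langle S_\varepsilon\xi,\xi\rangle\big(|\ell|^2+\sigma_\varepsilon(\ell)\big)\lesssim\big(|\ell|^2+\sigma_\varepsilon(\ell)\big)/|\log\varepsilon|,$$
which is the stated inequality. It shows that unit vectors of the span approach $\mathcal L(T)$ uniformly. Since $P_\varepsilon$ is bounded as a form on $\mathcal L(T)$, the min-max principle shows that the span has dimension at least $\dim\mathcal L(T)$. This proves 2.

Part 3 is the standard perturbation argument. We have $\|(G-\tilde G)x\|\lesssim h\,b(x)^{1/2}$. For $d=\tilde p_\varepsilon-p_\varepsilon$, equation (5) gives
$$\|\tilde Gd\|^2+\varepsilon b(d)=\langle Gp_\varepsilon,(G-\tilde G)d\rangle+\langle(G-\tilde G)p_\varepsilon,\tilde Gd\rangle.$$
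Since $\|Gp_\varepsilon\|^2+\varepsilon b(p_\varepsilon)=\sigma_\varepsilon$, it follows that $\|\tilde w_\varepsilon-w_\varepsilon\|^2\lesssim h^2\sigma_\varepsilon/\varepsilon$. ∎

**Corollary 6 (Kalman–Bucy filter).** *Let*
$$dx=C(t)x\,dt+B(t)\,dW_1,\qquad dy=H(t)x\,dt+\sqrt\varepsilon\,dW_2,$$
*where $C,B,H$ are piecewise analytic. Assume that the Wiener processes $W_1,W_2$ and the Gaussian initial state, of covariance $\Gamma\ge0$, are independent. Let $J(\varepsilon)$ be the variance of the filtering error for $\langle\ell,x(T)\rangle$. Then $J(\varepsilon)-J(0+)$ vanishes identically or satisfies (7).*

**Proof.** By classical Kalman duality, $J$ is the value of the cheap control problem
$$\min_u\big[\langle\Gamma z(t_0),z(t_0)\rangle+\|B'z\|^2+\varepsilon\|u\|^2\big],\qquad\dot z=-C'z+H'u,\quad z(T)=\ell.$$
So $J$ is nondecreasing and concave. Also $J=\langle\ell,p(T)\rangle$, where $u=\varepsilon^{-1}Hp$, $\dot p=Cp+BB'z$ and $p(t_0)=\Gamma z(t_0)$.

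Add a forcing term $g$ to this system for $v=(z,p)$. Integrating $\frac d{dt}\operatorname{Re}\langle z,p\rangle$ gives $\varepsilon^{-1}\|Hp\|^2\lesssim(|\ell|+\|g\|)\sup|v|$. Gronwall's inequality gives $\sup|v|\lesssim|\ell|+\|g\|+\varepsilon^{-1}\|Hp\|$. Hence $\sup|v|\lesssim\varepsilon^{-1}(|\ell|+\|g\|)$. With this bound in place of (12), Step 3 above shows that $J$ is tame, and Lemma 4 applies. ∎

### 2.2 Conditions for a polynomial rate

We now trace purely logarithmic rates to the unregularized equation. On each piece there are a nonzero scalar differential operator $\mathsf L$ and a matrix differential operator $\mathsf V$, both with real analytic coefficients, such that
$$
\mathsf LD=\mathsf VD'D. \tag{13}
$$
They are found by Gaussian elimination. Indeed, differential operators with meromorphic coefficients form a left and right Euclidean domain, which has a skew field of fractions. Suppose $D'D\mathsf X=0$ for a column $\mathsf X$ over this field. Clearing denominators on the right, we may take $\mathsf X$ to be a differential operator. Then $\|D\mathsf X\phi\|^2=0$ for every test function $\phi$ supported away from the poles, so $D\mathsf X=0$. Thus $D$ and $D'D$ have the same right kernel, and hence the same left row space. Clearing denominators on the left gives (13).

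Call a function of a small positive variable *expandable* if, for every $N$, it differs from a power-log sum by a remainder of order $N$. Let $\mathcal A$ be the ring of smooth germs at $\tau=0+$ that are expandable together with all their derivatives. We use the Hukuhara–Turrittin theorem (Wasow, 1965, §19) in the following form.

**(HT)** *If $B(\tau)$ is a square matrix of convergent Puiseux series, then $dY/d\tau=BY$ has, for small $\tau>0$, a fundamental matrix $Z(\tau)\operatorname{diag}(e^{q_j(\tau)})$. The entries of $Z^{\pm1}$ lie in $\mathcal A$, and the $q_j$ are polynomials without constant term in a negative rational power of $\tau$.*

Subdivide the pieces into finitely many intervals so that, on each closed interval, the leading coefficient of $\mathsf L$ vanishes at most at one endpoint. Let $\tau\in(0,\delta]$ be the distance from that endpoint (from either endpoint if there is no zero). By (HT), the equation $\mathsf L\zeta=0$ has a basis of solutions $e^{q_j}g_j$ with $g_j\in\mathcal A$.

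Call the interval *critical* if there is a solution $e^qg$ such that $\operatorname{Re}q\equiv0$ and the least real part of an exponent in the expansion of $g$ is $-1/2$. This is a condition on the formal solutions of $\mathsf L$. At a regular singular point it says that an indicial root has real part $-1/2$.

Let $\mathcal Z\subset\mathbb R^m\times\mathbb L_2$ consist of those $w$ whose $\mathbb L_2$ components solve $\mathsf L\zeta=0$ inside every interval. This space is finite-dimensional.

**Theorem 7.** *A vector $\ell$ lies in $\mathcal L(T)$ if and only if (4) has a solution in $\mathcal Z$, and in that case $\hat w\in\mathcal Z$. If no interval is critical, there is $\kappa>0$ such that*
$$\hat\sigma-\sigma_\varepsilon\lesssim\varepsilon^\kappa\quad\text{for }\ell\in\mathcal L(T),\qquad\sigma_\varepsilon\gtrsim\varepsilon^{-\kappa}\quad\text{for }\ell\notin\mathcal L(T).$$

The proof uses a stability estimate proved in the Appendix.

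**Lemma 8.** *On a non-critical interval, let $\Pi$ be the orthogonal projection of $\mathbb L_2(0,\delta)$ onto the square-integrable solutions of $\mathsf L\zeta=0$. There is $\kappa>0$ with the following property. If $\|\omega\|\le1$ and $\mathsf L\omega$ is a component of $\mathsf Vg$ with $\|g\|\le\sqrt\varepsilon$, then*
$$|\langle\omega-\Pi\omega,\phi\rangle|\lesssim\varepsilon^\kappa\qquad\text{for each }\phi\in C^\infty[0,\delta],$$
*with a constant independent of $\omega$ and $g$.*

**Proof of Theorem 7.** We may assume $F'\ell\ne0$, so that $\sigma_\varepsilon>0$. By (5), $D'Dp_\varepsilon=-\varepsilon p_\varepsilon$ inside each interval, in the sense of distributions. Thus
$$
\mathsf L(Dp_\varepsilon)=-\mathsf V(\varepsilon p_\varepsilon),\qquad\|w_\varepsilon\|^2\le\sigma_\varepsilon,\qquad b(\varepsilon p_\varepsilon)\le\varepsilon\sigma_\varepsilon. \tag{14}
$$
If $\ell\in\mathcal L(T)$, then $w_\varepsilon\to\hat w$ and $\varepsilon p_\varepsilon\to0$, so $\hat w\in\mathcal Z$. This gives the first assertion.

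Now assume that no interval is critical, and let $\Pi$ also denote the orthogonal projection onto $\mathcal Z$. Apply Lemma 8 to the components of $\sigma_\varepsilon^{-1/2}Dp_\varepsilon$. Together with (5) and (14), it gives, for each smooth $x$,
$$|\langle\Pi w_\varepsilon,Gx\rangle-\ell(x)|\lesssim\varepsilon^\kappa\sqrt{\sigma_\varepsilon},$$
where we take $\kappa\le1/2$.

The pairs $(w,\tilde\ell)\in\mathcal Z\times\mathbb R^m$ that satisfy (4) form a subspace. Smooth functions are dense in $X$ and $\mathcal Z$ is finite-dimensional, so finitely many smooth $x$ define this subspace. Hence it contains a pair $(w,\tilde\ell)$ within $O(\varepsilon^\kappa\sqrt{\sigma_\varepsilon})$ of $(\Pi w_\varepsilon,\ell)$, and $\tilde\ell\in\mathcal L(T)$.

If $\ell\notin\mathcal L(T)$, this forces $\varepsilon^\kappa\sqrt{\sigma_\varepsilon}\gtrsim1$. If $\ell\in\mathcal L(T)$, then, since $\hat\sigma^{1/2}$ is a seminorm on $\mathcal L(T)$,
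$$\hat\sigma(\ell)^{1/2}\le\hat\sigma(\tilde\ell)^{1/2}+O(\varepsilon^\kappa)\le\|w\|+O(\varepsilon^\kappa)\le\sigma_\varepsilon^{1/2}+O(\varepsilon^\kappa).\qquad∎$$

**Example.** Every factor in (7) is needed, even for coefficients affine in $t$. Take $x_1,x_2\in\mathbb R^r$, unit weights, and
$$
\dot x_1=x_2+f,\qquad y=Mx_1+t\,x_2+\eta,\qquad0\le t\le1, \tag{15}
$$
where $\langle M\xi,\xi\rangle\ge(\theta-\frac12)|\xi|^2$ for some $\theta>0$. We claim that, with constants depending only on $\theta$ and $|M|$,
$$
\sigma_\varepsilon\asymp\int_{\sqrt\varepsilon}^1|\tau^{M'}\ell|^2\,\frac{d\tau}{\tau^2}. \tag{16}
$$
Put $h=\sqrt\varepsilon$, $z(t)=\big(\frac{t+h}{1+h}\big)^{M'}\ell$ and $g=z/(t+h)$. Then $\|g\|^2$ is comparable to the integral in (16). Differentiating $\langle z,x_1\rangle$ gives
$$\ell(x)=\langle z(0),x_1(0)\rangle+\int_0^1\big(\langle z,f\rangle+\langle g,Hx+hx_2\rangle\big)dt.$$
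Since $|z(0)|+\|z\|\lesssim\|g\|$, formula (6) yields $\sigma_\varepsilon\lesssim\|g\|^2$.

Conversely, solve $(t+h)\dot x_1+Mx_1=g$ with $x_1(0)=0$, and put $x_2=\dot x_1$. Pairing the equation with $x_1/(t+h)^2$ and integrating gives $\|x_1/(t+h)\|\le\|g\|/(\theta h)$. Hence $h\|x_2\|\lesssim\|g\|$ and $\|Gx\|^2+\varepsilon b(x)\lesssim\|g\|^2$. Since $\ell(x)=\|g\|^2$, the claim follows.

*Exponents and logarithms.* For $r=1$ and $M=\nu\in(-\frac12,\frac12)$ we get $\sigma_\varepsilon\asymp\varepsilon^{\nu-1/2}$, so every $\alpha\in(-1,0)$ occurs. For $\nu=\frac12$ we get $\sigma_\varepsilon\asymp|\log\varepsilon|$. A Jordan block of size $r$ with small off-diagonal entries multiplies these rates by $|\log\varepsilon|^{2r-2}$ for generic $\ell$.

*Oscillation.* Take $M'=\left(\begin{smallmatrix}0&-1/4\\4\omega^2&0\end{smallmatrix}\right)$ with $0<\omega\le\frac14$, and $\ell=(0,1)'$. Then $|M|\le\frac14$, and (16) gives
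$$\sqrt\varepsilon\,\sigma_\varepsilon\asymp|h^{M'}\ell|^2=\cos^2(\omega\log h)+(4\omega)^{-2}\sin^2(\omega\log h)$$
with absolute constants. For small $\omega$, the function $\Theta$ is therefore not constant.

*Convergence.* Continue the scalar system, with $-\frac12<\nu\le\frac12$ and $\ell=1$, to $[1,2]$ by $\dot x_1=f$, $y=x_1+\eta$. At horizon $t\in[1,2]$ we have $\sigma_\varepsilon(t)=1/(S(t)+\varepsilon)$, where $\dot S=1+\varepsilon-S^2$. The value $S(2)$ is a smooth function of $S(1)\ge0$ and $\varepsilon$, with positive partial derivatives. Hence
$$\hat\sigma(2)=\coth1,\qquad\hat\sigma(2)-\sigma_\varepsilon(2)\asymp S(1)+\varepsilon=1/\sigma_\varepsilon(1).$$
So every convergence exponent in $(0,1)$ occurs, and the logarithmic bounds for $\sigma_\varepsilon$ in Corollary 5 are both attained.

*The limit in an unobservable direction.* The conclusion of Zhuk (2010) suggests that $\hat u_\varepsilon$ tends to a combination of delta functions when $\ell\notin\mathcal L(T)$. This can fail. For the scalar system (15) with $-\frac12<\nu\le\frac12$, write $Dp_\varepsilon=(z_\varepsilon,\hat u_\varepsilon)$ and $p_\varepsilon=(p_1,p_2)$. Then (5) gives
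$$\dot z_\varepsilon=\nu\hat u_\varepsilon+\varepsilon p_1,\qquad z_\varepsilon=t\hat u_\varepsilon+\varepsilon p_2,\qquad z_\varepsilon(1)=1-\varepsilon p_1(1).$$
Since $b(\varepsilon p_\varepsilon)\le\varepsilon\sigma_\varepsilon\to0$, we have $\hat u_\varepsilon\to t^{\nu-1}$ in $\mathbb L_2(\delta,1)$ for every $\delta>0$. For $\nu=\frac12$ this limit is the critical solution $t^{-1/2}$.

*Smooth coefficients.* Finally, consider the scalar system
$$\dot x_1=e^{-1/t}\vartheta(t)x_2+f,\qquad y=e^{-1/t}x_2+\eta,\qquad0\le t\le1.$$
If the terms in $x_1$ are dropped from $b$, then (6) equals
$$\sigma^0_\varepsilon=2+\int_0^1\frac{\vartheta^2\,dt}{1+\varepsilon e^{2/t}}.$$
Restoring them gives $\sigma_\varepsilon^0/(1+2\varepsilon\sigma^0_\varepsilon)\le\sigma_\varepsilon\le\sigma^0_\varepsilon$. The denominator in the integral cuts it off at $t\asymp1/|\log\varepsilon|$. Thus $\vartheta=t^{-1/2}$ gives $\sigma_\varepsilon\asymp\log|\log\varepsilon|$, and $\vartheta=t^{-1/2}/\log(2/t)$ gives $\hat\sigma-\sigma_\varepsilon\asymp1/\log|\log\varepsilon|$. Both systems have $C^\infty$ coefficients, so analyticity cannot be weakened to smoothness.

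## 3 Conclusion

For piecewise analytic coefficients, the regularized minimax filter always obeys the law (7), whatever the singular points of the DAE. The resulting gap between convergence and divergence identifies the minimax observable subspace without any structural reduction. Purely logarithmic rates require a local exponent with real part $-1/2$.

The proof gives no closed formula for $\alpha$ and $\beta$. The threshold in Corollary 5 is universal, but how small $\varepsilon$ must be depends on the DAE. The condition for a polynomial rate in Theorem 7 is only shown to be sufficient.

## Appendix

### Proof of Proposition 3

*Step 1: cells.* Let $\mathbb T$ be the set of finite sums $\sum\gamma_j\varepsilon^{\rho_j}$ with real $\gamma_j$ and real $\rho_j\ge0$, ordered by their values for small $\varepsilon$. Let $\operatorname{ord}$ denote the least exponent of such a sum. For $c<d$ in $\mathbb T$, the *cell* $[c,d]$ is the region $c(\varepsilon)\le t\le d(\varepsilon)$.

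An invertible matrix $Y(t,\varepsilon)$ on a cell, of class $C^1$ in $t$, is *elementary* if its value at each point of $\mathbb T$ in the cell is $U\operatorname{diag}(e^{\varphi_j})$, with phases $\varphi_j$ and expandable $U^{\pm1}$. A cell is *good* if it carries an elementary $Y$ with $|\dot YY^{-1}-A|\le\varepsilon^{N+1}$. Subcells of good cells are good.

It suffices to split $[t_1,t_2]$ into finitely many good cells. Indeed, on a good cell,
$$Y(d)Y(c)^{-1}=U_d\operatorname{diag}(e^{\varphi_j})U_c^{-1}$$
for some phases $\varphi_j$. Replace $U_d$ and $U_c^{-1}$ by power-log sums that approximate them to high order. This amounts to replacing $Y$ by $ZY$, where $Z$ is affine in $t$ and $Z-I$ is of arbitrarily high order. Since $A$ and $1/(d-c)$ are $O(\varepsilon^{-K})$, the matrix $\tilde A=\frac{d(ZY)}{dt}(ZY)^{-1}$ is within $\varepsilon^N$ of $A$. Its transition matrix has entries in $\mathcal E$.

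There is $K_0$ such that every cell meeting $[t_1,t_2]$ with $\operatorname{ord}(d-c)\ge K_0$ is good. To see this, take $Y=I+(t-c)A(c,\varepsilon)$. The matrix $A(c,\varepsilon)$ is expandable, and $A$ and $\dot A$ are $O(\varepsilon^{-K})$.

*Step 2: charts.* A *chart* consists of a shrinking family of cells, a derivation $\partial$, an algebraically closed field $\mathsf k$, and a ring $\mathcal P$ of functions. There are two kinds.

An *edge chart* has a coordinate $\tau>0$ given by $t=c\pm\varepsilon^\rho\tau$ or $t=c\pm\varepsilon^\rho/\tau$, where $c\in\mathbb T$. Here $\rho>0$, except that the first form also allows $\rho=0$ with constant $c$. The cells are $\varepsilon^\gamma\le\tau\le\delta$ for small $\gamma,\delta>0$. We take $\partial=\partial_\tau$, and $\mathsf k$ is the field of convergent complex Puiseux series in $\tau$. The ring $\mathcal P$ consists of finite sums $\sum\varepsilon^\nu f_\nu(\tau)$ with $\nu\in\mathbb R$ and $f_\nu\in\mathsf k$.

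A *limit chart* is given by an infinite formal series $\sum_j\gamma_j\varepsilon^{\rho_j}$ with real $\gamma_j\ne0$ and exponents $\rho_j\ge0$ increasing strictly to $\rho<\infty$. Its cells are $|t-c_k|\le\varepsilon^{\rho_k}$ for large $k$, where $c_k=\sum_{j\le k}\gamma_j\varepsilon^{\rho_j}$. We take $\partial=\varepsilon^\rho\partial_t$ and $\mathsf k=\mathbb C$. The ring $\mathcal P$ is the complex span of the functions $\varepsilon^\nu t^j$, with $\nu\in\mathbb R$ and integers $j\ge0$.

In either kind of chart, let $\operatorname{val}f$ be the supremum of those $\nu$ for which $|f|\le\varepsilon^\nu$ on some cell. Every nonzero $f\in\mathcal P$ satisfies
$$
f=\varepsilon^\nu f_0(1+f_1),\quad0\ne f_0\in\mathsf k,\quad f_1\in\mathcal P,\quad\operatorname{val}f_1>0,\quad\operatorname{val}\partial f\ge\operatorname{val}f=\nu. \tag{17}
$$
In an edge chart this holds because $\gamma$ may be taken arbitrarily small, so that powers of $\tau$ have valuation $0$.

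In a limit chart, factor $f$ over the field of complex formal series whose real exponents tend to $+\infty$. This field is algebraically closed (Fukaya et al., 2010, Appendix A). A root $t_*$ has only finitely many exponents below $\rho$. Hence, for large $k$, the leading term of $c_k-t_*$ is independent of $k$ and has exponent less than $\rho_k$. Substituting $t=c_k+\varepsilon^{\rho_k}\theta$ now gives the factorization in (17), where $f_1$ is a polynomial in $\theta$ whose coefficients are finite sums of positive powers of $\varepsilon$. The rest follows from $|\theta|\le1$ and $\partial=\varepsilon^{\rho-\rho_k}\partial_\theta$.

By (17), the fraction field $\mathcal K$ of $\mathcal P$ consists of functions defined on small cells. On $\mathcal K$, $\operatorname{val}$ is a valuation and $\operatorname{val}\partial f\ge\operatorname{val}f$. Geometric series show that $\mathcal P$ is dense in $\mathcal K$.

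Elements of $\mathcal K$ take expandable values at the points of $\mathbb T$ in a small cell. In an edge chart the same is true of elements of $\mathcal A$. Indeed, at such a point $\tau=\tau_0\varepsilon^\nu(1+\cdots)$ with $\tau_0>0$. One uses the expansion at $0$ if $\nu>0$, and Taylor's formula at $\tau_0$ if $\nu=0$.

If $\partial\Lambda\in\mathcal P$ and $\Lambda$ is obtained by termwise integration, then the values of $\Lambda$ have expansions with real exponents and at most first powers of $\log\varepsilon$. So $e^\Lambda$ is elementary.

*Step 3: every chart near $[t_1,t_2]$ has a good cell.* Call a matrix function $B$ *reducible* if $\operatorname{val}((\partial Y)Y^{-1}-B)$ can be made arbitrarily large with elementary $Y$. Reducibility is preserved by the following operations:

- limits with respect to $\operatorname{val}$, and direct sums;
- adding $\lambda I$ with $\lambda\in\mathcal K$, by density and the last remark of Step 2;
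- changes of variables $B\mapsto Z^{-1}BZ-Z^{-1}\partial Z$, where $Z^{\pm1}$ have finite valuation and expandable values. This includes every invertible $Z$ over $\mathcal K$.

In the chart, our system has the matrix $(\partial t)A$, which is a limit of matrices over $\mathcal K$. To see this, replace $A_*$ and $\Delta$ by Taylor polynomials: in $\varepsilon$ alone if $\rho=0$, and in both variables otherwise. It is therefore enough to prove that every $l\times l$ matrix $B$ over $\mathcal K$ is reducible. We use induction on $l$; the case $l=1$ is covered above.

Subtract a scalar so that $\operatorname{tr}B=0$. Over a differential field of characteristic zero with a nonconstant element, every system is equivalent to a scalar equation (the cyclic vector theorem; Katz, 1987). Let this equation be
$$\partial^l\zeta=a_1\partial^{l-1}\zeta+\dots+a_l\zeta,\qquad a_j\in\mathcal K.$$
If $Z$ is the change of variables, taking traces gives $a_1=-\partial\det Z/\det Z$. So $\operatorname{val}a_1\ge0$. Put $\kappa=\max\{0,\max_j(-\operatorname{val}a_j/j)\}$, and use the unknowns $\varepsilon^{j\kappa}\partial^j\zeta$, $0\le j<l$. The matrix of the system becomes
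$$\varepsilon^{-\kappa}(B_0+E),\qquad\operatorname{val}E>0,$$
where $B_0$ is a companion matrix over $\mathsf k$.

Suppose first that $\kappa>0$. Then $B_0$ has trace zero and is not nilpotent, so it has two distinct eigenvalues. A change of variables over $\mathsf k$ makes $B_0$ block diagonal, with two blocks of disjoint spectra. The derivative term is absorbed in $E$, so we still have $\operatorname{val}E>0$.

Put $\kappa_1=\min(\kappa,\operatorname{val}E)$, and let $E_{\rm off}$ be the off-diagonal block part of $E$. The equation $[B_0,W]=-E_{\rm off}$ has a solution with $\operatorname{val}W\ge\operatorname{val}E_{\rm off}$. The change of variables $I+W$ raises $\operatorname{val}E_{\rm off}$ by at least $\kappa_1$ and keeps $\operatorname{val}E\ge\kappa_1$. Repeating it makes the system block diagonal to any prescribed order, by a change of variables with $\operatorname{val}Z^{\pm1}\ge0$. The blocks are reducible by induction, so $B$ is reducible.

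Now suppose that $\kappa=0$. By density we may take $E$ over $\mathcal P$. We first bring the matrix to the form $J+E$, with $J$ diagonal over $\mathsf k$ and $\operatorname{val}E>0$. In a limit chart, pass to the Jordan form of $B_0$ and rescale the unknowns by small powers of $\varepsilon$. In an edge chart, apply (HT) to $B_0$, so that $J=\operatorname{diag}(\partial q_j)$, and enlarge $\mathcal P$ by allowing coefficients $f_\nu\in\mathcal A$.

If $\lambda$ is a difference of two diagonal entries of $J$, the equation
$$
\partial g-\lambda g=f,\qquad f\in\mathcal P, \tag{18}
$$
has solutions $g\in\mathcal P$ with an arbitrarily small loss of valuation. In a limit chart, take the finite sum $g=-\sum_j\lambda^{-j-1}\partial^jf$ if $\lambda\ne0$. If $\lambda=0$, take $g=\varepsilon^{-\rho}\int_{c_k}^tf\,dt$, which loses at most $\rho-\rho_k$. In an edge chart, solve for each coefficient $f_\nu$ separately, using Step 5 below.

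If $E=0$ we are done. Otherwise put $W_0=I$ and solve
$$\partial W_{j+1}-[J,W_{j+1}]=EW_j,\qquad\operatorname{val}W_j\ge\tfrac j2\operatorname{val}E.$$
Let $Z=W_0+\dots+W_k$ and $Y=Ze^\Lambda$, where $\Lambda$ is diagonal with $\partial\Lambda=J$. Then $Y$ is elementary and
$$(\partial Y)Y^{-1}=J+E-EW_kZ^{-1}.$$
Letting $k\to\infty$ completes the induction.

*Step 4: finitely many good cells suffice.* Let $\mathbb T_-$ consist of the $c\in\mathbb T$ for which $c\le t_1$ or $[t_1,c]$ is a finite union of good cells. Let $\mathbb T_+$ be its complement, and suppose $t_2\in\mathbb T_+$. Then $\mathbb T_-$ lies to the left of $\mathbb T_+$. Say that a cell *straddles* if it has one end in each set. No good cell straddles. We obtain a contradiction with Step 3 by finding a chart whose cells all straddle.

Let $\rho$ be the supremum of $\operatorname{ord}(d-c)$ over straddling cells $[c,d]$. By Step 1, $\rho<\infty$.

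Suppose the supremum is attained by some cell. Let $c_0$ be the common part of its ends with exponents below $\rho$. Then $s_*=\sup\{s\in\mathbb R:c_0+s\varepsilon^\rho\in\mathbb T_-\}$ is finite. Put $c=c_0+s_*\varepsilon^\rho$. If $c\in\mathbb T_-$, then $c+\varepsilon^{\rho+\gamma}\in\mathbb T_-$ by the definition of $\rho$, while $c+\delta\varepsilon^\rho\in\mathbb T_+$. So the chart $t=c+\varepsilon^\rho\tau$ is as required. If $c\in\mathbb T_+$, use $t=c-\varepsilon^\rho\tau$.

Suppose the supremum is not attained. For $0\le\nu<\rho$, take a straddling cell whose length has order greater than $\nu$, and let $c^\nu$ be the common part of its ends with exponents at most $\nu$. Any two straddling cells overlap, so $c^\nu$ does not depend on the choice. The $c^\nu$ are thus the truncations of one formal series, and the cells $|t-c^\nu|\le\varepsilon^\nu$ straddle.

If this series is infinite, it defines the required limit chart. Otherwise it is a point $c\in\mathbb T$. If $c\in\mathbb T_-$, then $c+\varepsilon^\rho/\delta\in\mathbb T_-$ because $\rho$ is not attained, while $c+\varepsilon^{\rho-\gamma}\in\mathbb T_+$ for small $\gamma$. So we use $t=c+\varepsilon^\rho/\tau$. If $c\in\mathbb T_+$, we use $t=c-\varepsilon^\rho/\tau$.

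*Step 5: equation (18) in $\mathcal A$.* Let $f\in\mathcal A$ and $\lambda=\partial q$, with $q$ of the form in (HT). If $q=0$, integrate termwise. Otherwise $|\lambda|\asymp\tau^{-1-\nu}$ for some $\nu>0$. The function $g_k=-\sum_{j<k}(\lambda^{-1}\partial)^j(f/\lambda)$ lies in $\mathcal A$ and satisfies
$$\partial g_k-\lambda g_k=f-f_k,\qquad f_k=O(\tau^{k\nu-K}),$$
with $K$ independent of $k$. For large $k$, an exact solution is $g_k+e^q\int_{\tau_*}^\tau e^{-q}f_k$.

If $\operatorname{Re}q\to-\infty$ as $\tau\to0$, take $\tau_*=\delta$ and split the integral at $2\tau$. Otherwise $\operatorname{Re}q$ is nonincreasing near $0$, and we take $\tau_*=0$. In both cases the correction is $O(\tau^{k\nu-K})$.

The solutions for different large $k$ differ by a multiple of $e^q$ that tends to zero. In the first case this multiple vanishes to all orders, and in the second it is zero. So the solution $g$ is expandable, and by (18) so are all its derivatives. ∎

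### Proof of Lemma 8

Below, $\kappa$ denotes small positive exponents that may change from line to line. Let $k$ exceed the orders of $\mathsf L$ and $\mathsf V$, and let $\mathcal N$ be the space of all solutions $\zeta=\sum a_je^{q_j}g_j$ of $\mathsf L\zeta=0$.

For small $h$, take a $C^k$ cutoff $0\le\chi_h\le1$ that is positive exactly on $(h,\delta-h)$ and equals $1$ on $[2h,\delta-2h]$. Let its two transitions be rescalings of a fixed polynomial with a zero of order $k+1$. Put $\|\zeta\|_h^2=\int\chi_h|\zeta|^2$.

*Step 1: solutions with $\|\zeta\|_h\le1$.* Such solutions have $|a_j|\lesssim1$. On $[h,\delta]$, the coefficients of $\mathsf L$ divided by the leading one are $O(h^{-K})$, as are their first $k$ derivatives. On intervals whose length is a high power of $h$, the rescaled equation is therefore a small perturbation of $\partial_\tau^d\zeta=0$, where $d$ is the order of $\mathsf L$. So the $C^k$ norm of $\zeta$ on such an interval is at most $h^{-K}$ times its $\mathbb L_2$ norm on either half. If the interval lies in $[h,\delta-h]$, then $\chi_h\ge h^K$ on one of its halves. With (HT), this gives
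$$
\|\zeta\|_{C^k[h,\delta-h]}\le h^{-K},\qquad|a_je^{q_j(h)}|\le h^{-K}. \tag{19}
$$
Consequently the terms with $\operatorname{Re}q_j\to+\infty$ are smaller than every power of $h$ on $[2h,\delta]$. Let $\mathcal N_1$ be the span of the other basis solutions, and let $\zeta_1$ be the part of $\zeta$ in $\mathcal N_1$.

For an element of $\mathcal N_1$, let $\mathsf S$ extract the terms $e^q\tau^\lambda\log^l\tau$ of its expansion with $\operatorname{Re}q\equiv0$ and $\operatorname{Re}\lambda<-\frac12$. Then $\zeta_1-\mathsf S\zeta_1=O(\tau^{-1/2}|\log\tau|^K)$. So the $\mathbb L_2$ norm of $\mathsf S\zeta_1$ on $[2h,2eh]$ is $O(|\log h|^K)$.

Pass to the variable $s=-\log\tau$. Fact (a) in the proof of Lemma 4 separates the different $q$. For each $q$, the functions $\tau^{\lambda+1/2}\log^l\tau$ that occur lie in a fixed finite-dimensional space invariant under translations in $s$. Equivalence of norms in that space, together with $\operatorname{Re}\lambda+\frac12<0$, shows that all coefficients of $\mathsf S\zeta_1$ are $O(h^\kappa)$.

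Apply these bounds to a fixed square-integrable solution and let $h\to0$. It follows that this solution lies in $\ker\mathsf S\subset\mathcal N_1$. Conversely, since the interval is not critical, every element of $\ker\mathsf S$ is $O(\tau^{\kappa-1/2})$. Thus $\ker\mathsf S$ is exactly the space of square-integrable solutions.

It follows that the coefficients of $\zeta_1$ are within $O(h^\kappa)$ of those of some $\zeta_2\in\ker\mathsf S$ with $\|\zeta_2\|\lesssim1$. Elements of $\mathcal N_1$ grow at most polynomially. Hence, for some small $\gamma>0$,
$$
|\zeta-\zeta_2|\lesssim h^\kappa\quad\text{on }[h^\gamma,\delta]. \tag{20}
$$

*Step 2: a test function.* Put $\psi=\phi-\Pi\phi$, so that $\langle\omega-\Pi\omega,\phi\rangle=\langle\omega,\psi\rangle$. The function $\psi$ is $O(\tau^{\kappa-1/2})$, its first $k$ derivatives are $O(\tau^{-K})$, and it is orthogonal to every $\zeta_2$. Splitting the integral at $h^\gamma$ and using (20), we obtain
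$$\Big|\int\chi_h\psi\bar\zeta\,\Big|\lesssim h^\kappa\qquad\text{whenever }\zeta\in\mathcal N,\ \|\zeta\|_h\le1.$$
So the $\|\cdot\|_h$-projection $\zeta_h$ of $\psi$ onto $\mathcal N$ has $\|\zeta_h\|_h\lesssim h^\kappa$. The function $\psi_h=\chi_h(\psi-\zeta_h)$ is orthogonal to $\mathcal N$. By (19) it satisfies
$$\|\psi-\psi_h\|\lesssim h^\kappa,\qquad\|\psi_h\|_{C^k}\le h^{-K}.$$

Since $\psi_h\perp\mathcal N$, variation of constants gives $\psi_h=\mathsf L'\theta$ with $\theta$ supported in $[h,\delta-h]$. Diagonalize the companion system of $\mathsf L'$ by (HT). Each coordinate $\theta_j$ vanishes at both ends and satisfies $\partial_\tau\theta_j=(\partial_\tau\tilde q_j)\theta_j+O(h^{-K})$, where $\operatorname{Re}\tilde q_j$ is monotone near $0$. Integrating in the direction in which $\operatorname{Re}\tilde q_j$ does not increase gives $|\theta_j|\le h^{-K}$. The equation then gives $\|\theta\|_{C^k}\le h^{-K}$. (If $\mathsf L$ has order zero, this bound is immediate.)

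Finally, $|\langle\omega,\psi_h\rangle|=|\langle\mathsf L\omega,\theta\rangle|\lesssim\|g\|\,\|\theta\|_{C^k}$, and so
$$|\langle\omega,\psi\rangle|\lesssim h^\kappa+\sqrt\varepsilon\,h^{-K}.$$
The choice $h=\varepsilon^{1/(4K)}$ completes the proof. ∎
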